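\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{defi}{Definition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{coro}[defi]{Corollary}

\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\EE{\mathbb{E}}
\def\MM{M_d(\mathbb{C})}
\def\tr{{\rm tr}}
\def\Id{{\rm Id}}
\def\one{\mathbf{1}}
\def\cS{\mathcal{S}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\cB{\mathcal{B}}

\title{Sanov-type Inequalities for the Time-Averaged State\\ of a Quantum Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time average of the conditional state of a monitored ergodic quantum system converges to the stationary state $\sigma$, whatever measurement is performed on the output. We ask how likely an observer can make a given deviation by choosing the measurement, possibly adaptively. For a $d$-dimensional system with faithful $\sigma$ and a spectral gap $\varepsilon$ in the KMS inner product, we prove finite-time bounds which hold for every monitoring, with a prefactor depending on the initial state:
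(i) in continuous time, the average over $[0,t]$ falls in a closed convex set with probability exponentially small in $\varepsilon t$ times the log-Euclidean infidelity between the set and $\sigma$, and there is an explicit discrete time counterpart;
(ii) at states commuting with $\sigma$, both rates are the best possible in terms of $\sigma$ and the gap;
(iii) under a logarithmic Sobolev inequality, the rate is at least the logarithmic Sobolev constant times the quantum relative entropy;
(iv) the infidelity between the average and $\sigma$ exceeds $\delta$ with probability of order at most $e^{d-\varepsilon t\delta/40}$, and the linear dependence on $d$ is optimal.
A qubit example shows that the direct analogue of the Donsker--Varadhan bound, from which (i) and (iii) follow for classical chains, is false.
\end{abstract}

\section{Introduction}

Measuring the output of a quantum Markov process produces two stochastic processes: the record of outcomes, and the state $\rho_k$ of the system conditioned on the record, known as the quantum trajectory. The law of the trajectory depends strongly on the measurement. Its time average
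\[
\bar\rho_n=\frac1n\sum_{k=1}^n\rho_k
\]
has nevertheless a universal limit: K\"ummerer and Maassen \cite{KM04} proved that, when the stationary state $\sigma$ is unique, $\bar\rho_n\to\sigma$ almost surely. This is why a steady state can be computed from a single simulated trajectory.

Finite-time fluctuations are understood mainly for the record. Girotti, Garrahan and Gu\c{t}\u{a} \cite{GGG} proved Bernstein and Hoeffding-type inequalities for averages of outcomes. Benoist, H\"anggli and Rouz\'e \cite{BHR} bounded homodyne and counting signals through Dirichlet forms. First passage times were treated in \cite{BGGG}, and estimates of thermal observables from a single run of a Gibbs sampler in \cite{JLL}. For the trajectory itself the results are asymptotic and concern one fixed measurement. Under a purification assumption there are central limit and moderate deviation theorems \cite{BFP}, as well as Berry--Esseen bounds and a large deviation principle on an unspecified neighbourhood of the mean \cite{BHP}. Level 2.5 rate functions for jump and diffusive measurements were derived in \cite{CJG,CGJ}. As remarked in \cite{BFP}, martingale approximation also gives an Azuma-type bound for a single observable.

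In the Bernstein inequality of \cite{GGG} the dynamics enters through a spectral gap which belongs to the channel and is the same for all measurements. The conditional state appears in that paper only as an auxiliary process. This suggests the question studied here: \emph{given the stationary state and the gap, how likely can an observer make the event $\bar\rho_n\approx\omega$, only by choosing how to look at the output?}

It is useful to recall the answer for a fully observed classical Markov process with invariant law $p$ and Dirichlet form $\cE$. The probability that the occupation measure on $[0,t]$ is close to $q$ is bounded by the Donsker--Varadhan exponent $t\,\cE(\sqrt{q/p})$ \cite{DV,Wu}. A spectral gap $\varepsilon$ and a logarithmic Sobolev constant $\alpha$ then give, respectively,
\begin{equation}\label{eq:classical}
\cE(\sqrt{q/p})\ge\varepsilon\Big(1-\Big(\sum_i\sqrt{p_iq_i}\Big)^2\Big),\qquad
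\cE(\sqrt{q/p})\ge\alpha D(q\|p).
\end{equation}
In discrete time, Le\'on and Perron \cite{LP} showed that the worst chain with a given gap is the one which either stays put or is resampled from $p$; see \cite{FJS} for nonreversible chains. These arguments rest on the linear Feynman--Kac operator of the chain. For a quantum trajectory, the corresponding operator acts on functions on the set of states and is not controlled by the gap of the channel, and under adaptive measurements the trajectory is not even Markov. In fact the Donsker--Varadhan bound fails (Proposition \ref{prop:DV}). We show that both of its consequences \eqref{eq:classical} survive.

Throughout, the system has finite dimension $d$, the state $\sigma$ is faithful, and the gap is measured in the Kubo--Martin--Schwinger (KMS) inner product. The bounds carry the prefactor $N_\rho$ of \cite{GGG}, which equals $1$ for a stationary start. Our main results are:
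\begin{itemize}
\item A Sanov-type inequality for $\bar\rho_n$ on closed convex sets, valid for every monitoring, {\bf Theorem \ref{thm:discrete}}. Its rate is attained at all states commuting with $\sigma$, {\bf Proposition \ref{prop:sharp}}, and it gives Hoeffding's inequality with the optimal classical constant, {\bf Corollary \ref{cor:hoeffding}}.
\item A Bernstein-type inequality which holds simultaneously for all bounded observables of given variance at the price of a factor $2e^d$, {\bf Theorem \ref{thm:uniform}}. It follows that $\bar\rho_n$ approaches $\sigma$ in fidelity after a number of relaxation times of order $d+\log N_\rho$, although $\sigma$ has $d^2-1$ parameters, {\bf Corollary \ref{cor:fidelity}}.
\item The continuous time inequality, {\bf Theorem \ref{thm:continuous}}, with rate $\max\{\varepsilon(1-F_\flat(\omega,\sigma)),\alpha D(\omega\|\sigma)\}$, where $F_\flat$ is the log-Euclidean fidelity. The second term gives a statistical meaning to the quantum logarithmic Sobolev inequality; finding one was left open in \cite[Section 1]{BHR}.
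\end{itemize}
We need neither detailed balance nor purification. The method is to follow the matrix $\EE[W_k\rho_k]$, where $W_k$ is an exponential weight. This matrix does not satisfy a closed equation, but its KMS norm satisfies a closed inequality, thanks to an entropy estimate for arbitrary ensembles (Lemma \ref{lem:ensemble}).

Section \ref{sec:prelim} fixes the setting and proves that estimate. Discrete time is treated in Section \ref{sec:discrete} and continuous time in Section \ref{sec:continuous}. Section \ref{sec:appl} contains applications, and Section \ref{sec:concl} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{KMS-inner product and spectral gap}

Let $\cS\subset\MM$ be the set of states. We write $\|x\|$ and $\|x\|_1$ for the operator and trace norms, and $\mu(x):=\tr(\mu x)$. Fix a faithful state $\sigma$ and set
\[
\langle x,y\rangle:=\tr(\sigma^{\frac12}x^*\sigma^{\frac12}y),\qquad \|x\|_2^2:=\langle x,x\rangle,\qquad \hat\mu:=\sigma^{-\frac12}\mu\sigma^{-\frac12},\qquad N_\rho:=\|\hat\rho\|_2 .
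\]
For selfadjoint $\mu$ and $x$ we have $\mu(x)=\langle\hat\mu,x\rangle$, $\sigma(\hat\mu)=\tr\,\mu$ and $\|x\|_2^2\le\sigma(x^2)$. The Hilbert--Schmidt norm of the positive matrix $\sigma^{-1/4}\rho\sigma^{-1/4}$ is at most its trace, so
\begin{equation}\label{eq:N}
1\le\|\hat\rho\|_2\le\rho(\sigma^{-\frac12}),\qquad\rho\in\cS .
\end{equation}
In discrete time, $\Phi$ is a quantum channel in the Heisenberg picture and $\Phi^*$ is its action on states. We assume the following.

\medskip
\noindent{\bf Hypothesis (H):} $\Phi^*(\sigma)=\sigma$, and $\lambda\in[0,1)$ is such that $\|\Phi(x)\|_2\le\lambda\|x\|_2$ for all selfadjoint $x$ with $\sigma(x)=0$.
\medskip

This is the assumption of \cite[Theorem 3]{GGG}: for the smallest such $\lambda$, the number $1-\lambda^2$ is the spectral gap of $\Phi^\dagger\Phi$, where $\Phi^\dagger$ is the KMS adjoint. In continuous time, $\cL$ is a GKLS generator and $\cE(x):=-\langle x,\cL(x)\rangle$ for selfadjoint $x$.

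\medskip
\noindent{\bf Hypothesis (H$'$):} $\cL^*(\sigma)=0$, and $\varepsilon>0$ is such that $\cE(x)\ge\varepsilon(\|x\|_2^2-\sigma(x)^2)$ for all selfadjoint $x$.
\medskip

Differentiating $\|e^{t\cL}(x)\|_2^2$ shows that $e^{t\cL}$ then satisfies (H) with $\lambda=e^{-\varepsilon t}$.

\subsection{Quantum trajectories}

\begin{defi}\label{def:traj}
A trajectory of $\Phi$ is an $\cS$-valued process $(\rho_k)_{k\ge0}$, adapted to some filtration $(\cF_k)$, such that $\EE[\rho_{k+1}|\cF_k]=\Phi^*(\rho_k)$. A trajectory of $\cL$ is an adapted c\`adl\`ag $\cS$-valued process $(\rho_t)_{t\ge0}$ such that $\EE[\rho_t|\cF_s]=e^{(t-s)\cL^*}(\rho_s)$ for $s\le t$. In both cases we put $\rho:=\EE[\rho_0]$, and
\[
\bar\rho_n:=\frac1n\sum_{k=1}^n\rho_k,\qquad\bar\rho_t:=\frac1t\int_0^t\rho_s\,ds .
\]
\end{defi}

For instance, at each step the observer may use the record so far to choose completely positive maps $\Phi_i$ with $\sum_i\Phi_i=\Phi$. The state then moves to $\Phi_i^*(\rho_k)/\tr\,\Phi_i^*(\rho_k)$ with probability $\tr\,\Phi_i^*(\rho_k)$. The definition also covers imperfect detection, delayed joint measurements of stored probes, and jump and diffusive unravellings. It excludes feedback which changes the dynamics of the system.

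\subsection{Relative entropy and fidelity}

For positive semidefinite $a,b$ let $D(a\|b):=\tr\,a(\log a-\log b)$, with the value $+\infty$ if the support of $a$ is not contained in that of $b$. We use the same symbol for nonnegative vectors. The function $D$ is lower semicontinuous, homogeneous, jointly convex and nonincreasing under channels and measurements. In particular, if $\theta$ is a random state and $f,g$ are positive random variables bounded away from $0$ and $\infty$, Jensen's inequality gives
\begin{equation}\label{eq:logsum}
D\big(\EE[f\theta]\,\big\|\,\EE[g\theta]\big)\le\EE[f\log(f/g)].
\end{equation}

Let $F(\omega,\sigma):=\|\omega^{1/2}\sigma^{1/2}\|_1^2$ be Uhlmann's fidelity. It is the minimum of $(\sum_i\sqrt{p_iq_i})^2$ over all measurements, where $p$ and $q$ are the outcome laws in $\sigma$ and $\omega$, and the minimum is attained by an orthonormal basis \cite{FC}. The log-Euclidean fidelity (see \cite{MO}) is
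\[
F_\flat(\omega,\sigma):=\max_{\tau\in\cS}e^{-D(\tau\|\omega)-D(\tau\|\sigma)} .
\]
For faithful $\omega$ it equals $(\tr\,e^{(\log\omega+\log\sigma)/2})^2$. Monotonicity of $D$ gives $F_\flat\le F$, and the two agree for commuting states. Optimizing first over $\tr\,\tau$, one finds
\begin{equation}\label{eq:Fvar}
1-F_\flat(\omega,\sigma)=\min_{\tau\ge0,\ \tr\,\tau\le1}\big\{1-\tr\,\tau+D(\tau\|\omega)+D(\tau\|\tr(\tau)\sigma)\big\}.
\end{equation}
The rate in discrete time will be
\begin{equation}\label{eq:Ilambda}
I_\lambda(\omega\|\sigma):=\min_{0\le\tau\le\omega}\big\{D(\omega-\tau\|\lambda\omega)+D(\tau\|(1-\lambda)\omega)+D(\tau\|\tr(\tau)\sigma)\big\}.
\end{equation}
Note that $I_0=D$. In \eqref{eq:Fvar} and \eqref{eq:Ilambda}, a jointly convex lower semicontinuous function of $(\omega,\tau)$ is minimized under compact convex constraints. Hence both rates are convex and lower semicontinuous in $\omega$, and they are clearly finite. For probability vectors we define $I_\lambda(q\|p)$ by \eqref{eq:Ilambda} with $\tau$ a vector. By monotonicity of $D$,
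\begin{equation}\label{eq:measured}
I_\lambda(\omega\|\sigma)\ge I_\lambda(q\|p)
\end{equation}
whenever $q,p$ are the outcome laws of a measurement. Equality holds for a common eigenbasis of $\omega$ and $\sigma$, since diagonal $\tau$ are admissible.

The next lemma is what allows us to treat all measurements at once.

\begin{lemma}\label{lem:ensemble}
Let $\theta$ be a random state with mean $\mu$. Then $\theta(\hat\mu)$ is almost surely bounded below by a positive constant, and
\[
\EE[\log\theta(\hat\mu)]\ge D(\mu\|\sigma).
\]
\end{lemma}

\begin{proof}
Let $P$ be the support projection of $\mu$. Almost surely $\theta=P\theta P$, so we may work on the range of $P$. There, $\mu$ and $Y:=P\sigma^{-1/2}P$ are positive definite, and $\theta(\hat\mu)=\theta(Y\mu Y)$. This proves the first claim.

The mean of the bounded vector $(\theta,\log\theta(\hat\mu))$ is a finite convex combination of its values. We may therefore assume that $\theta$ takes finitely many values $\theta_i$, with probabilities $w_i$. Consider the measurement $M_i:=w_i\mu^{-1/2}\theta_i\mu^{-1/2}$ and the matrix
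\[
\nu:=\mu^{\frac12}Y\mu Y\mu^{\frac12}=(\mu^{\frac12}Y\mu^{\frac12})^2 .
\]
We have $\mu(M_i)=w_i$ and $\nu(M_i)=w_i\theta_i(\hat\mu)$. By monotonicity of $D$,
\[
-\EE[\log\theta(\hat\mu)]\le D(\mu\|\nu)=\tr\,\mu\log\mu-2\,\tr\,\mu\log(\mu^{\frac12}Y\mu^{\frac12}).
\]
The inequality of Hiai and Petz \cite{HP} states that $\tr\,X\log(X^{1/2}YX^{1/2})\ge\tr\,X(\log X+\log Y)$ for positive definite $X,Y$. Operator concavity of the logarithm gives $\log Y\ge-\frac12P(\log\sigma)P$ on the range of $P$. So the right hand side is at most $-\tr\,\mu\log\mu+\tr\,\mu\log\sigma=-D(\mu\|\sigma)$.
\end{proof}

We also record the standard passage from Laplace transforms to convex sets.

\begin{lemma}\label{lem:chernoff}
Let $I:\cS\to\mathbb{R}$ be convex and lower semicontinuous, and set $\Lambda(A):=\max_{\omega\in\cS}\{\omega(A)-I(\omega)\}$. Suppose that $t>0$ and that a random state $\theta$ satisfies $\EE[e^{t\theta(A)}]\le Ne^{t\Lambda(A)}$ for all selfadjoint $A$. Then $\PP(\theta\in C)\le N\exp(-t\min_CI)$ for every nonempty closed convex $C\subseteq\cS$.
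\end{lemma}

\begin{proof}
Markov's inequality gives the bound with $\min_CI$ replaced by
\[
\sup_A\ \min_{\omega\in C,\ \omega'\in\cS}\{\omega(A)-\omega'(A)+I(\omega')\}.
\]
By Sion's minimax theorem we may exchange the supremum and the minimum. The supremum over $A$ is then infinite unless $\omega'=\omega$.
\end{proof}

\section{Quantum Markov Chains}\label{sec:discrete}

\subsection{Sanov-type Inequality}

\begin{theo}\label{thm:discrete}
Assume (H). For every trajectory of $\Phi$, every nonempty closed convex set $C\subseteq\cS$ and every $n\ge1$,
\[
\PP(\bar\rho_n\in C)\le N_\rho\exp\Big(-n\min_{\omega\in C}I_\lambda(\omega\|\sigma)\Big).
\]
\end{theo}

\begin{proof}
We bound the Laplace transform in three steps. Fix a selfadjoint $A$, let $\Lambda(A)$ be as in Lemma \ref{lem:chernoff} with $I=I_\lambda(\cdot\|\sigma)$, and define
\[
W_k:=\exp\Big(\sum_{j=1}^k\rho_j(A)\Big),\quad\mu_k:=\EE[W_k\rho_k],\quad m_k:=\EE[W_k],\quad Z_k^2:=\lambda\|\hat\mu_k\|_2^2+(1-\lambda)m_k^2 .
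\]
Here $Z_k^2$ is the quadratic form of the Le\'on--Perron operator \cite{LP,FJS}. Since $m_k=\langle\one,\hat\mu_k\rangle\le\|\hat\mu_k\|_2$, we have $m_n\le Z_n$ and $Z_0\le N_\rho$. By Lemma \ref{lem:chernoff}, it is enough to prove that
\begin{equation}\label{eq:onestep}
Z_k\le e^{\Lambda(A)}Z_{k-1},\qquad k\ge1 .
\end{equation}

\medskip\noindent{\bf 1. Spectral gap.}
Write $\hat\mu_j=m_j\one+y_j$, so that $\sigma(y_j)=0$ and $Z_j^2=m_j^2+\lambda\|y_j\|_2^2$. Let $G:=\rho_k(\hat\mu_k)$. Conditioning on $\cF_{k-1}$, then using (H) and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:gapstep}
\EE[W_{k-1}G]=\langle\hat\mu_{k-1},\Phi(\hat\mu_k)\rangle\le m_{k-1}m_k+\lambda\|y_{k-1}\|_2\|y_k\|_2\le Z_{k-1}Z_k .
\end{equation}

\medskip\noindent{\bf 2. Change of measure.}
Under $d\PP':=W_k\,d\PP/m_k$ the random state $\rho_k$ has mean $\mu_k/m_k$. By Lemma \ref{lem:ensemble}, $G$ is bounded away from zero and
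\begin{equation}\label{eq:uselemma}
D(\mu_k/m_k\|\sigma)\le\EE_{\PP'}[\log(G/m_k)].
\end{equation}
Put $T:=\lambda G+(1-\lambda)m_k$. Since $\EE[W_kG]=\|\hat\mu_k\|_2^2$, the measure $d\QQ:=W_kT\,d\PP/Z_k^2$ is a probability. Let $\omega:=\EE_\QQ[\rho_k]$. Inequality \eqref{eq:gapstep} reads $Z_{k-1}/Z_k\ge\EE_\QQ[e^{-\rho_k(A)}G/T]$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\log(Z_k/Z_{k-1})\le\omega(A)-\EE_\QQ[\log(G/T)].
\end{equation}

\medskip\noindent{\bf 3. Identification of the rate.}
Let $\eta:=(1-\lambda)m_k/T\in(0,1]$, so that $1-\eta=\lambda G/T$. We test \eqref{eq:Ilambda} with $\tau:=\EE_\QQ[\eta\rho_k]$, which satisfies $0\le\tau\le\omega$. Observe that $\eta\,d\QQ=r\,d\PP'$ with $r:=(1-\lambda)m_k^2/Z_k^2$. Hence $\tau=r\mu_k/m_k$ and $\tr\,\tau=r$. Using \eqref{eq:logsum} twice and then \eqref{eq:uselemma}, we obtain
\begin{align*}
D(\omega-\tau\|\lambda\omega)&\le\EE_\QQ[(1-\eta)\log(G/T)],\\
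D(\tau\|(1-\lambda)\omega)&\le\EE_\QQ[\eta\log(m_k/T)],\\
D(\tau\|r\sigma)=rD(\mu_k/m_k\|\sigma)&\le\EE_\QQ[\eta\log(G/m_k)].
\end{align*}
If $\lambda=0$, both sides of the first line vanish. Adding the three lines gives $I_\lambda(\omega\|\sigma)\le\EE_\QQ[\log(G/T)]$. Together with \eqref{eq:jensen}, this proves \eqref{eq:onestep}.
\end{proof}

\subsubsection{Comparison to the classical concentration bounds}

Let $\sigma=\sum_ip_i|i\rangle\langle i|$ be a spectral decomposition. The depolarizing channel $\Phi_\lambda(x):=\lambda x+(1-\lambda)\sigma(x)\one$ satisfies (H), and has Kraus operators $\sqrt\lambda\,\one$ and $\sqrt{(1-\lambda)p_i}\,|i\rangle\langle j|$. The corresponding trajectory is $\rho_k=|X_k\rangle\langle X_k|$, where at each step the chain $X_k$ stays put with probability $\lambda$ and is otherwise resampled from $p$. We start it from $X_0\sim p$, so that $N_\rho=1$.

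\begin{prop}\label{prop:sharp}
Let $\omega$ commute with $\sigma$, and take for $\{|i\rangle\}$ a common eigenbasis. For the trajectory above and every open neighbourhood $O$ of $\omega$,
\[
\liminf_{n\to\infty}\frac1n\log\PP(\bar\rho_n\in O)\ge-I_\lambda(\omega\|\sigma).
\]
\end{prop}

\begin{proof}
This is the usual change of measure argument. Let $q$ be the vector of eigenvalues of $\omega$. Choose a vector $\tau$ with the same support as $q$ and $0<\tau_i<q_i$ on that support; if $\lambda=0$, take $\tau=q$. Put $r:=\sum_i\tau_i$. We record the resampling times together with the chain.

Under a new law $\PP'$, let the chain start from $q$, be resampled with probability $\tau_i/q_i$ when in state $i$, and draw the new state from $\tau/r$. This chain is irreducible on the support of $q$, with invariant law $q$. By the ergodic theorem, $\PP'$-almost surely $\bar\rho_n\to\omega$, and the log-likelihood ratio $\ell_n$ of the first $n$ steps satisfies
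\[
\ell_n/n\to J:=D(q-\tau\|\lambda q)+D(\tau\|(1-\lambda)q)+D(\tau\|rp).
\]
For $\delta>0$ we have $\PP(\bar\rho_n\in O)\ge e^{-n(J+\delta)}\PP'(\bar\rho_n\in O,\ \ell_n\le n(J+\delta))$, and the last probability tends to $1$. By continuity, the infimum of $J$ over $\tau$ is $I_\lambda(q\|p)=I_\lambda(\omega\|\sigma)$.
\end{proof}

Taking for $C$ small balls around $\omega$, we see that $I_\lambda(\omega\|\sigma)$ is the exact worst-case rate over all channels satisfying (H) and all their trajectories, whenever $\omega$ commutes with $\sigma$. For unital channels this covers every $\omega$. The proposition also lets us import classical estimates.

\begin{coro}\label{cor:hoeffding}
Assume (H). For every trajectory, every $0\le A\le\one$ and every $\gamma>0$,
\[
\PP\big(\bar\rho_n(A)\ge\sigma(A)+\gamma\big)\le N_\rho\exp\Big(-2\,\frac{1-\lambda}{1+\lambda}\,n\gamma^2\Big).
\]
\end{coro}

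\begin{proof}
Let $\omega(A)\ge\sigma(A)+\gamma$. Let $q,p$ be the laws of a measurement in an eigenbasis of $A$, and let $a(i)\in[0,1]$ be the eigenvalues. For the stationary resampling chain with invariant law $p$, the classical inequality \cite{LP}, \cite[Theorem 2.1]{FJS} states that
\[
\PP\Big(\frac1n\sum_{k=1}^na(X_k)>\sum_ip_ia(i)+\gamma'\Big)\le\exp\Big(-2\,\frac{1-\lambda}{1+\lambda}\,n\gamma'^2\Big),\qquad\gamma'>0 .
\]
For $\gamma'<\gamma$, this event says that the empirical law lies in a certain open neighbourhood of $q$. Proposition \ref{prop:sharp}, applied to diagonal matrices, gives $I_\lambda(q\|p)\ge2\frac{1-\lambda}{1+\lambda}\gamma^2$. Now use \eqref{eq:measured} and Theorem \ref{thm:discrete}.
\end{proof}

The constant is already optimal for classical chains \cite{FJS}. For comparison, the martingale method of \cite[Theorem 5]{GGG} needs only irreducibility and has no prefactor, but for $\Phi_\lambda$ it gives an exponent of order $(1-\lambda)^2n\gamma^2$.

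\subsection{Uniform Bernstein-type Inequality}

The event that $\bar\rho_n$ is far from $\sigma$ is not convex. Covering it by convex sets through a net of observables would cost a factor exponential in $d^2$. The next theorem reduces this to $e^d$.

\begin{theo}\label{thm:uniform}
Assume (H), let $0<\gamma\le b^2\le1$ with $b>0$, and set
\[
\cK:=\{A=A^*:\ \sigma(A)=0,\ \|A\|\le1,\ \|A\|_2\le b\}.
\]
For every trajectory of $\Phi$ and every $n\ge1$,
\[
\PP\Big(\max_{A\in\cK}\bar\rho_n(A)\ge\gamma\Big)\le2N_\rho\exp\Big(d-\frac{(1-\lambda)n\gamma^2}{20\,b^2}\Big).
\]
\end{theo}

\begin{proof}
The idea is to replace the maximizing observable by an adapted one which moves slowly. Deriving tail bounds from such ``follow the leader'' inequalities is a known device for martingales \cite{KV,RS}; here it has to be combined with the spectral gap. We proceed in four steps. Throughout, $u:=(1-\lambda)\gamma/(10b^2)\le(1-\lambda)/10$.

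\medskip\noindent{\bf 1. A noncommutative Huber function.}
For real $s$ let $h(s):=\int_0^1(|s|-t)_+\,dt$, which equals $s^2/2$ for $|s|\le1$ and $|s|-1/2$ otherwise. We have
\begin{equation}\label{eq:huber}
\min\{s^2,|s|\}\le2h(s),\qquad|as|\le h(a)+h(s)\quad\text{for }|a|\le1 .
\end{equation}
As in \cite[Section 2.2]{GGG}, for selfadjoint $x$ put $x_{\sigma,+}:=\sigma^{-1/4}(\sigma^{1/4}x\sigma^{1/4})_+\sigma^{-1/4}$ and $|x|_\sigma:=2x_{\sigma,+}-x$. Define
\[
H(x):=\int_0^1(|x|_\sigma-t\one)_{\sigma,+}\,dt .
\]

\begin{lemma}\label{lem:huber}
The map $H$ is $1$-Lipschitz for $\|\cdot\|_2$ and $H(0)=0$. Moreover $\sigma(H(x))\le\frac12\|x\|_2^2$, and $h(\theta(x))\le\theta(H(x))$ for every state $\theta$.
\end{lemma}

\begin{proof}
The map $x\mapsto\sigma^{1/4}x\sigma^{1/4}$ is an isometry onto Hilbert--Schmidt space which preserves the positive cone. So $x\mapsto x_{\sigma,+}$ is the metric projection onto this cone, and $x\mapsto|x|_\sigma$ is the associated reflection. Both are $1$-Lipschitz, hence so is $H$, and $H(0)=0$ is clear.

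The gradient of $\frac12\|x_{\sigma,+}\|_2^2$ is $x_{\sigma,+}$. Thus $\phi(t):=\frac12\|(|x|_\sigma-t\one)_{\sigma,+}\|_2^2$ has derivative $-\sigma((|x|_\sigma-t\one)_{\sigma,+})$, and $\sigma(H(x))=\phi(0)-\phi(1)\le\frac12\|x\|_2^2$.

Finally, $y_{\sigma,+}\ge0$ and $y_{\sigma,+}\ge y$ for every selfadjoint $y$, and $|x|_\sigma\ge\pm x$. Therefore $\theta((|x|_\sigma-t\one)_{\sigma,+})\ge(|\theta(x)|-t)_+$, and we integrate over $t$.
\end{proof}

Let $\cB$ be the set of maps $B$ from $\cK$ to selfadjoint matrices which are $1$-Lipschitz for $\|\cdot\|_2$ and satisfy $\|B(A)\|_2\le b$ for all $A$. Let $\cB_0$ consist of those with $\sigma(B(A))=0$ for all $A$; it contains the zero map and the identity map. For a bounded random weight $W\ge0$, a random state $\theta$ and a random $A\in\cK$, define
\[
c(W,\theta,A):=\sup_{B\in\cB_0}\EE[W\theta(B(A))]\ge0 .
\]
If $B\in\cB$, Lemma \ref{lem:huber} shows that $A\mapsto H(B(A))-\sigma(H(B(A)))\one$ belongs to $\cB_0$. Consequently
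\begin{equation}\label{eq:closure}
\EE\big[Wh(\theta(B(A)))\big]\le\tfrac12b^2\,\EE[W]+c(W,\theta,A),\qquad B\in\cB .
\end{equation}

\medskip\noindent{\bf 2. Following the leader.}
Consider the Euclidean norm $\|A\|_\circ^2:=\|A\|_2^2+(b^2/d)\tr(A^2)$, whose square is at most $2b^2$ on $\cK$. Let $\beta:=ub^2/d$, and let $A_k$ attain
\[
V_k:=\max_{A\in\cK}\Big\{\sum_{j=1}^k\rho_j(A)-\frac{\|A\|_\circ^2}{2\beta}\Big\}.
\]
Then $A_0=0$, $V_0=0$ and $V_k\le V_{k-1}+\rho_k(A_k)$. With $W_k:=\exp(u\sum_{j=1}^k\rho_j(A_j))$ and $ub^2/\beta=d$, we get
\begin{equation}\label{eq:regret}
\exp\Big(un\max_{A\in\cK}\bar\rho_n(A)\Big)\le e^dW_n .
\end{equation}
The matrix $A_k$ is the $\|\cdot\|_\circ$-projection onto $\cK$ of the vector representing the functional $\beta\sum_{j\le k}\rho_j(\cdot)$. It is therefore $\cF_k$-measurable, and $\|A_k-A_{k-1}\|_\circ$ is at most $\beta$ times the dual norm of $\rho_k(\cdot)$. This dual norm is at most $\min\{\|\hat\rho_k\|_2,\sqrt d/b\}$.

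Put $R:=b\,\sigma^{-1/2}/\sqrt d$. Then $\|R\|_2=b$, and $\|\hat\rho_k\|_2\le(\sqrt d/b)\rho_k(R)$ by \eqref{eq:N}. For every $B\in\cB$ it follows that
\begin{equation}\label{eq:slow}
\big|\rho_k\big(B(A_k)-B(A_{k-1})\big)\big|\le\|\hat\rho_k\|_2\|A_k-A_{k-1}\|_2\le u\min\{\rho_k(R)^2,\rho_k(R)\}\le2u\,h(\rho_k(R)).
\end{equation}

\medskip\noindent{\bf 3. A closed recursion.}
Set $m_k:=\EE[W_k]$ and $c_k:=c(W_k,\rho_k,A_k)$. For fixed $k\ge1$, write
\[
y:=\tfrac12b^2m_{k-1}+\lambda c_{k-1},\qquad c':=c(W_{k-1},\rho_k,A_k).
\]
By (H), $\Phi\circ B\in\lambda\cB_0$ for $B\in\cB_0$. Conditioning on $\cF_{k-1}$ gives $c(W_{k-1},\rho_k,A_{k-1})\le\lambda c_{k-1}$. Combining this with \eqref{eq:slow}, and with \eqref{eq:closure} for the constant map $R$, we find
\[
c'\le\lambda c_{k-1}+2uy,\qquad\tfrac12b^2m_{k-1}+c'\le(1+2u)y .
\]
Next, $W_k=W_{k-1}e^{u\xi}$ with $\xi:=\rho_k(A_k)\in[-1,1]$. Let $v:=e^u-1$. By convexity and \eqref{eq:huber}, for every real $s$,
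\[
e^{u\xi}s\le s+v\,(h(\xi)+h(s)),\qquad e^{u\xi}\le1+u\xi+2(v-u)h(\xi).
\]
We take $s=\rho_k(B(A_k))$ with $B\in\cB_0$, multiply by $W_{k-1}$, and apply \eqref{eq:closure} to $B$ and to the identity map. This yields
\[
c_k\le c'+2v(1+2u)y,\qquad m_k\le m_{k-1}+uc'+2(v-u)(1+2u)y .
\]
Since $u\le1/10$, we have $v\le1.06\,u$ and $v-u\le0.52\,u^2$. Hence
\begin{equation}\label{eq:recursion}
c_k\le\lambda c_{k-1}+5uy,\qquad m_k\le m_{k-1}+u(\lambda c_{k-1}+5uy).
\end{equation}

\medskip\noindent{\bf 4. Chernoff bound.}
Let $\kappa:=u(1+\lambda)/(1-\lambda)\le1/5$, so that $u+\kappa=2u/(1-\lambda)$. From \eqref{eq:recursion} and $\lambda(1+5u)\le(1+\lambda)/2$,
\[
m_k+\kappa c_k\le m_{k-1}+\frac{2u}{1-\lambda}\big(\lambda c_{k-1}+5uy\big)\le\Big(1+\frac{5b^2u^2}{1-\lambda}\Big)m_{k-1}+\kappa c_{k-1}.
\]
As $m_0=1$ and $c_0\le bN_\rho$, we obtain $m_n\le2N_\rho\exp(5nb^2u^2/(1-\lambda))$. The theorem follows from \eqref{eq:regret} and Markov's inequality, because $u\gamma-5b^2u^2/(1-\lambda)=(1-\lambda)\gamma^2/(20b^2)$.
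\end{proof}

\begin{coro}\label{cor:fidelity}
Assume (H). For every trajectory, every $n\ge1$ and every $0<\delta\le1$,
\begin{align*}
\PP\big(1-F(\bar\rho_n,\sigma)\ge\delta\big)&\le2N_\rho\,e^{d-(1-\lambda)n\delta/40},\\
\PP\big(\tfrac12\|\bar\rho_n-\sigma\|_1\ge\delta\big)&\le2N_\rho\,e^{d-(1-\lambda)n\delta^2/20}.
\end{align*}
\end{coro}

\begin{proof}
Suppose $1-F(\omega,\sigma)\ge\delta$, and let $q,p$ be the outcome laws in a basis attaining the fidelity. The harmonic mean is at most the geometric mean, so
\[
\Delta:=\sum_i\frac{(q_i-p_i)^2}{q_i+p_i}\ge2-2\sum_i\sqrt{p_iq_i}\ge1-F(\omega,\sigma)\ge\delta .
\]
Let $a$ be diagonal in this basis, with entries $(q_i-p_i)/(q_i+p_i)$. Then $\|a\|\le1$, $\omega(a)-\sigma(a)=\Delta$ and $\sigma(a^2)\le\Delta$. The observable $A:=\frac{\delta}{2\Delta}(a-\sigma(a)\one)$ satisfies $\sigma(A)=0$, $\|A\|\le1$, $\|A\|_2^2\le\delta/4$ and $\omega(A)=\delta/2$. The first bound is therefore Theorem \ref{thm:uniform} with $\gamma=b^2=\delta/2$.

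For the second, take $b=1$, $\gamma=\delta$ and $A=P-\sigma(P)\one$, where $P$ projects onto the positive spectral subspace of $\omega-\sigma$.
\end{proof}

The term $d$ has the right order. For the trajectory of Proposition \ref{prop:sharp} with $\sigma=\one/d$, each diagonal entry of $\bar\rho_n$ has asymptotic variance $\frac{1+\lambda}{1-\lambda}\frac{d-1}{d^2}$. By the central limit theorem,
\[
\lim_{n\to\infty}\sqrt n\;\EE\big[\tfrac12\|\bar\rho_n-\sigma\|_1\big]=\sqrt{\frac{(1+\lambda)(d-1)}{2\pi(1-\lambda)}} .
\]
A tail bound $e^{K-c(1-\lambda)n\delta^2}$ with $K\ge0$ would bound the second moment of the trace distance by $(K+1)/(c(1-\lambda)n)$. It thus forces $K+1\ge c(d-1)/(2\pi)$. The same applies to the fidelity bound, since $\frac14\|\omega-\sigma\|_1^2\le1-F(\omega,\sigma)$.

\section{Continuous Time Processes}\label{sec:continuous}

We say that $\cL$ satisfies the logarithmic Sobolev inequality with constant $\alpha\ge0$ \cite{OZ} if
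\begin{equation}\label{eq:LSI}
\alpha D(\omega\|\sigma)\le\cE(\sigma^{-\frac14}\omega^{\frac12}\sigma^{-\frac14}),\qquad\omega\in\cS .
\end{equation}
Under (H$'$) the value $\alpha=0$ is always allowed.

\begin{theo}\label{thm:continuous}
Assume (H$'$) and \eqref{eq:LSI}, and let
\[
I(\omega):=\max\big\{\varepsilon(1-F_\flat(\omega,\sigma)),\ \alpha D(\omega\|\sigma)\big\}.
\]
For every trajectory of $\cL$, every nonempty closed convex $C\subseteq\cS$ and every $t>0$,
\[
\PP(\bar\rho_t\in C)\le N_\rho\exp\Big(-t\min_{\omega\in C}I(\omega)\Big).
\]
Moreover, the bounds of Theorem \ref{thm:uniform} and Corollary \ref{cor:fidelity} hold for $\bar\rho_t$, with $\varepsilon t$ in place of $(1-\lambda)n$.
\end{theo}

\begin{proof}
There are three steps.

\medskip\noindent{\bf 1. Reweighting an ensemble.}

\begin{lemma}\label{lem:reweight}
Let $\theta$ be a random state with mean $\mu$, and put
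\[
g:=\hat\mu,\qquad\omega:=\frac{\EE[\theta(g)\theta]}{\|g\|_2^2},\qquad\xi:=\frac{\sigma^{1/4}g\sigma^{1/4}}{\|g\|_2}.
\]
Then $\omega$ and $\xi^2$ are states, and
\[
F_\flat(\omega,\sigma)\ge\|g\|_2^{-2},\qquad D(\omega\|\sigma)\le D(\xi^2\|\sigma).
\]
\end{lemma}

\begin{proof}
The normalizations follow from $\mu(g)=\|g\|_2^2$. By \eqref{eq:logsum} and Lemma \ref{lem:ensemble},
\[
D(\mu\|\omega)\le\log\|g\|_2^2-\EE[\log\theta(g)]\le\log\|g\|_2^2-D(\mu\|\sigma).
\]
Taking $\tau=\mu$ in the definition of $F_\flat$ gives the first inequality.

For the second we use the weighted norms $\|x\|_{p,\sigma}:=\|\sigma^{1/(2p)}x\sigma^{1/(2p)}\|_{S_p}$, where $S_p$ is the Schatten class and $\|x\|_{\infty,\sigma}=\|x\|$. They form a complex interpolation scale, so that the Riesz--Thorin theorem applies \cite{Ko,Be}. They also satisfy $\|\hat\nu\|_{p,\sigma}=\sup\{|\nu(x)|:\|x\|_{p',\sigma}\le1\}$, where $p'$ is the conjugate exponent.

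Fix $p>2$. If $\varphi$ is a complex random variable with $|\varphi|\le1$ and $\nu:=\EE[\varphi\theta]$, the block matrix $\left(\begin{smallmatrix}\mu&\nu\\ \nu^*&\mu\end{smallmatrix}\right)$ is positive semidefinite. Hence $\nu=\mu^{1/2}K\mu^{1/2}$ with $\|K\|\le1$. With $z:=\sigma^{-1/(2p')}\mu^{1/2}$, H\"older's inequality gives
\[
\|\hat\nu\|_{p,\sigma}=\|zKz^*\|_{S_p}\le\|zz^*\|_{S_p}=\|g\|_{p,\sigma}.
\]
Optimizing over $\varphi$, we get $\EE|\theta(x)|\le\|g\|_{p,\sigma}\|x\|_{p',\sigma}$ for all $x\in\MM$. Since also $|\theta(x)|\le\|x\|$, interpolation yields
\[
\big(\EE|\theta(x)|^r\big)^{1/r}\le\|g\|_{p,\sigma}^{1/r}\,\|x\|_{rp',\sigma},\qquad1\le r<\infty .
\]
Apply this to $g$ with $r=p-1$, and to $x$ with the conjugate exponent $r'=(p-1)/(p-2)$. As $rp'=p$ and $r'p'=(p/2)'$, we find
\[
|\EE[\theta(g)\theta(x)]|\le\|g\|_{p,\sigma}^2\,\|x\|_{(p/2)',\sigma}.
\]
By duality, $\|\hat\omega\|_{p/2,\sigma}\le\|g\|_{p,\sigma}^2/\|g\|_2^2$. Setting $p=2s$ and raising to the power $s$, this reads
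\[
\tr\big(\omega^{\frac12}\sigma^{\frac{1-s}{s}}\omega^{\frac12}\big)^s\le\tr\big(\xi^{\frac12}\sigma^{\frac{1-s}{2s}}\xi^{\frac12}\big)^{2s},\qquad s>1 .
\]
The matrices in brackets are positive definite on the supports of $\omega$ and $\xi$, so both sides are smooth in $s$. They equal $1$ at $s=1$, and their derivatives there are $D(\omega\|\sigma)$ and $D(\xi^2\|\sigma)$ respectively.
\end{proof}

\medskip\noindent{\bf 2. Upper bound for the Laplace transform.}
We use a differential inequality for the $L^2$ norm, as in the classical argument of \cite{Wu}. Fix a selfadjoint $A$ and set
\[
W_t:=e^{\int_0^t\rho_s(A)\,ds},\qquad m_t:=\EE[W_t],\qquad\mu_t:=\EE[W_t\rho_t],\qquad\nu_t:=\EE[W_t\rho_t(A)\rho_t].
\]
Multiply $W_t=1+\int_0^tW_s\rho_s(A)\,ds$ by $\rho_t$, take expectations, and condition on $\cF_s$ inside the integral. This gives
\[
\mu_t=e^{t\cL^*}(\rho)+\int_0^te^{(t-s)\cL^*}(\nu_s)\,ds .
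\]
So $\mu_t$ is locally Lipschitz, and $\dot\mu_t=\cL^*(\mu_t)+\nu_t$ for almost every $t$. For such $t$,
\[
\frac{d}{dt}\log\|\hat\mu_t\|_2=\frac{\dot\mu_t(\hat\mu_t)}{\|\hat\mu_t\|_2^2}=\omega_t(A)-\frac{\cE(\hat\mu_t)}{\|\hat\mu_t\|_2^2},\qquad\omega_t:=\frac{\EE[W_t\rho_t(\hat\mu_t)\rho_t]}{\|\hat\mu_t\|_2^2}.
\]
Apply Lemma \ref{lem:reweight} to $\theta=\rho_t$ under the probability $W_t\,d\PP/m_t$. Then $g=\hat\mu_t/m_t$ and $\omega=\omega_t$. Hypothesis (H$'$) and inequality \eqref{eq:LSI} give, respectively,
\[
\frac{\cE(g)}{\|g\|_2^2}\ge\varepsilon(1-\|g\|_2^{-2})\ge\varepsilon(1-F_\flat(\omega_t,\sigma)),\qquad
\frac{\cE(g)}{\|g\|_2^2}\ge\alpha D(\xi^2\|\sigma)\ge\alpha D(\omega_t\|\sigma).
\]
Therefore $\frac{d}{dt}\log\|\hat\mu_t\|_2\le\omega_t(A)-I(\omega_t)\le\Lambda(A)$, and $m_t\le\|\hat\mu_t\|_2\le N_\rho e^{t\Lambda(A)}$. The function $I$ is finite, convex and lower semicontinuous, so Lemma \ref{lem:chernoff} proves the first statement.

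\medskip\noindent{\bf 3. The uniform bounds.}
The sampled process $(\rho_{kt/n})_{k\ge0}$ is a trajectory of $e^{(t/n)\cL}$, which satisfies (H) with $\lambda=e^{-\varepsilon t/n}$. As $n\to\infty$, we have $(1-\lambda)n\to\varepsilon t$, and the Riemann sums converge to $\bar\rho_t$ because the paths are c\`adl\`ag. Apply Theorem \ref{thm:uniform} with $\gamma'<\gamma$, use Fatou's lemma, and let $\gamma'\uparrow\gamma$. The proof of Corollary \ref{cor:fidelity} is unchanged.
\end{proof}

For example, let $0\le A\le\one$ and $p:=\sigma(A)\le q\le1$. Bounding $F_\flat$ through the measurement $\{A,\one-A\}$ gives
\[
\PP\big(\bar\rho_t(A)\ge q\big)\le N_\rho\exp\Big(-\varepsilon t\big(\sqrt{q(1-p)}-\sqrt{p(1-q)}\big)^2\Big).
\]

The rate is again attained at commuting states. The generator $\cL(x)=\varepsilon(\sigma(x)\one-x)$ has the trajectory $|X_t\rangle\langle X_t|$, where $X_t$ is resampled at rate $\varepsilon$ from the eigenvalues of $\sigma$. This chain is reversible, so by \cite{DV} its exact rate at a diagonal state $\omega$ is $\varepsilon(1-F_\flat(\omega,\sigma))$. If $\sigma=\one/d$, every $\omega$ is diagonal in some eigenbasis of $\sigma$, and this rate equals the right hand side of \eqref{eq:LSI}. For that generator, the theorem therefore fails for every $\alpha$ which violates \eqref{eq:LSI}.

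\subsection{Comparison to the Donsker--Varadhan bound}

In view of \eqref{eq:classical}, one might expect Theorem \ref{thm:continuous} to hold with $I(\omega)$ replaced by the right hand side of \eqref{eq:LSI}. This is false even for a qubit in a thermal bath.

\begin{prop}\label{prop:DV}
There are a KMS-selfadjoint generator on $M_2(\mathbb{C})$ satisfying (H$'$), a pure state $\psi$, and a pure-state trajectory such that, for all $t>0$,
\[
\PP(\bar\rho_t=\psi)\ge e^{-t/4},\qquad\text{while}\qquad\cE(\sigma^{-\frac14}\psi^{\frac12}\sigma^{-\frac14})>\tfrac14 .
\]
\end{prop}

\begin{proof}
Take no Hamiltonian and the jump operators $L_1=\sqrt{5/8}\,|0\rangle\langle1|$ and $L_2=\sqrt{3/8}\,|1\rangle\langle0|$, so that $\sigma={\rm diag}(5/8,3/8)$. The generator acts as $0$ on $\one$, as $-1$ on diagonal matrices of mean zero, and as $-1/2$ on off-diagonal matrices. These subspaces are KMS-orthogonal. Let $\psi$ be the projection onto $\frac{\sqrt3}2|0\rangle+\frac12|1\rangle$. The diagonal and off-diagonal parts of $x:=\sigma^{-1/4}\psi\sigma^{-1/4}$ have squared norms $5/8$ and $3/8$, and $\sigma(x)^2=3/8+3\sqrt{15}/64$. Hence
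\[
\cE(x)=\Big(\frac58-\sigma(x)^2\Big)+\frac12\cdot\frac38=\frac14+\frac{3(4-\sqrt{15})}{64}>\frac14 .
\]
Now count the jumps of the displaced operators $L_j':=L_j-\psi(L_j)\one$, as is done with a local oscillator. For a suitable matrix $K$ we have $\cL^*(\mu)=K\mu+\mu K^*+\sum_jL_j'\mu L_j'^*$. At $\mu=\psi$ the last sum is a multiple of $\one-\psi$. A direct computation gives $\cL^*(\psi)=\frac14(\one-\psi)-\frac14\psi$. It follows that $(\one-\psi)K\psi=0$ and $2\,{\rm Re}\,\psi(K)=-1/4$. So the trajectory started at $\psi$ stays there until the first click, and no click occurs before time $t$ with probability $e^{-t/4}$.
\end{proof}

\section{Extensions and Applications}\label{sec:appl}

\subsection{Steady States from a Single Trajectory}

Under (H$'$), Theorem \ref{thm:continuous} gives an a priori error bound for the Monte Carlo wave function method. Let $s_{\min}$ be the smallest eigenvalue of $\sigma$, so that $N_\rho\le s_{\min}^{-1/2}$ by \eqref{eq:N}. For any unravelling and any initial state, we have $F(\bar\rho_t,\sigma)>1-\delta$ with probability at least $1-\eta$ as soon as
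\[
t\ge\frac{40}{\varepsilon\delta}\Big(d+\log\frac{2}{\eta\sqrt{s_{\min}}}\Big).
\]

\subsection{Extensive Observables}

The logarithmic Sobolev part of Theorem \ref{thm:continuous} is useful for composite systems. Let $\sigma$ be a product state on $M$ sites, and let $A=\sum_jA_j$, where $0\le A_j\le\one$ acts on site $j$. Measuring each $A_j$ gives independent outcomes under $\sigma$. Hoeffding's lemma and monotonicity of $D$ then show that $D(\omega\|\sigma)\ge2M\gamma^2$ whenever $\omega(A)\ge\sigma(A)+M\gamma$. If $\cL$ satisfies (H$'$) and \eqref{eq:LSI}, we conclude that
\[
\PP\big(\bar\rho_t(A)\ge\sigma(A)+M\gamma\big)\le N_\rho\,e^{-2\alpha tM\gamma^2},\qquad\gamma>0 .
\]
This holds even for collective measurements which entangle the sites. The exponent provided by the gap alone never exceeds $\varepsilon t$.

\subsection{Filters of Classical Markov Chains}

Let $(X_k)$ be a Markov chain on $d$ states with respect to a filtration $(\mathcal{G}_k)$. Suppose that its transition matrix $P$ has a positive invariant law $p$, and has norm $\lambda<1$ on the mean zero functions in $L^2(p)$. For any filtration $\cF_k\subseteq\mathcal{G}_k$, the filter $\pi_k:=\PP(X_k\in\cdot\,|\cF_k)$ satisfies $\EE[\pi_{k+1}|\cF_k]=\pi_kP$. Viewed as a diagonal matrix, it is a trajectory of the channel
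\[
\Phi(x)=\sum_{i,j}P_{ij}\langle j|x|j\rangle\,|i\rangle\langle i|,
\]
which satisfies (H) with the same $\lambda$. All results of Section \ref{sec:discrete} therefore apply to $\frac1n\sum_k\pi_k$. The observations may be chosen adaptively, and the filter need not be stable. In particular, the averaged filter obeys the same Hoeffding inequality as a fully observed chain with the same gap.

\section{Conclusions and Outlook}\label{sec:concl}

We have turned the pathwise ergodic theorem for quantum trajectories into finite-time inequalities, for finite-dimensional dynamics with a faithful stationary state and a KMS gap. They hold uniformly over the measurement performed on the output. At states commuting with $\sigma$, the worst case for a given gap is a classical resampling chain. The dependence on the dimension needed to control the whole averaged state is also the classical one.

Three questions remain open. First, when $\omega$ and $\sigma$ do not commute, our rates are lower bounds on the worst-case rate, and we have not determined its exact value. Second, we have shown that a logarithmic Sobolev inequality implies a Sanov-type bound for all trajectories, but we do not know whether the converse holds for general KMS-selfadjoint generators. Third, it would be interesting to describe the cheapest way of producing a given deviation for a \emph{fixed} generator. Proposition \ref{prop:DV} shows that its cost is not given by the Donsker--Varadhan formula.

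\begin{thebibliography}{99}

\bibitem{BGGG} G.~Bakewell-Smith, F.~Girotti, M.~Gu\c{t}\u{a} and J.~P.~Garrahan. Bounds on fluctuations of first passage times for counting observables in classical and quantum Markov processes. arXiv:2405.09669.

\bibitem{Be} S.~Beigi. Sandwiched R\'enyi divergence satisfies data processing inequality. \emph{J. Math. Phys.} 54, 122202 (2013).

\bibitem{BFP} T.~Benoist, J.-L.~Fatras and C.~Pellegrini. Limit theorems for quantum trajectories. arXiv:2302.06191.

\bibitem{BHR} T.~Benoist, L.~H\"anggli and C.~Rouz\'e. Deviation bounds and concentration inequalities for quantum noises. \emph{Quantum} 6, 772 (2022). arXiv:2109.13152.

\bibitem{BHP} T.~Benoist, A.~Hautec\oe ur and C.~Pellegrini. Quantum trajectories. Spectral gap, quasi-compactness \& limit theorems. arXiv:2402.03879.

\bibitem{CGJ} F.~Carollo, J.~P.~Garrahan and R.~L.~Jack. Large deviations at level 2.5 for Markovian open quantum systems: quantum jumps and quantum state diffusion. arXiv:2101.04138.

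\bibitem{CJG} F.~Carollo, R.~L.~Jack and J.~P.~Garrahan. Unravelling the large deviation statistics of Markovian open quantum systems. \emph{Phys. Rev. Lett.} 122, 130605 (2019).

\bibitem{DV} M.~D.~Donsker and S.~R.~S.~Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Comm. Pure Appl. Math.} 28, 1--47 (1975).

\bibitem{FJS} J.~Fan, B.~Jiang and Q.~Sun. Hoeffding's lemma for general Markov chains and its applications to statistical learning. arXiv:1802.00211.

\bibitem{FC} C.~A.~Fuchs and C.~M.~Caves. Mathematical techniques for quantum communication theory. \emph{Open Syst. Inf. Dyn.} 3, 345--356 (1995).

\bibitem{GGG} F.~Girotti, J.~P.~Garrahan and M.~Gu\c{t}\u{a}. Concentration inequalities for output statistics of quantum Markov processes. arXiv:2206.14223.

\bibitem{HP} F.~Hiai and D.~Petz. The proper formula for relative entropy and its asymptotics in quantum probability. \emph{Comm. Math. Phys.} 143, 99--114 (1991).

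\bibitem{JLL} J.~Jiang, J.~Leng and L.~Lin. Predicting properties of quantum thermal states from a single trajectory. arXiv:2602.12539.

\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.} 71, 291--307 (2005).

\bibitem{Ko} H.~Kosaki. Applications of the complex interpolation method to a von Neumann algebra: non-commutative $L^p$-spaces. \emph{J. Funct. Anal.} 56, 29--78 (1984).

\bibitem{KM04} B.~K\"ummerer and H.~Maassen. A pathwise ergodic theorem for quantum trajectories. \emph{J. Phys. A} 37, 11889--11896 (2004).

\bibitem{LP} C.~A.~Le\'on and F.~Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. \emph{Ann. Appl. Probab.} 14, 958--970 (2004).

\bibitem{MO} M.~Mosonyi and T.~Ogawa. Strong converse exponent for classical-quantum channel coding. \emph{Comm. Math. Phys.} 355, 373--426 (2017).

\bibitem{OZ} R.~Olkiewicz and B.~Zegarli\'nski. Hypercontractivity in noncommutative $L_p$ spaces. \emph{J. Funct. Anal.} 161, 246--285 (1999).

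\bibitem{RS} A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In \emph{Proceedings of the Conference on Learning Theory} (2017).

\bibitem{Wu} L.~Wu. A deviation inequality for non-reversible Markov processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 435--445 (2000).

\end{thebibliography}

\end{document}
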